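# Differentially Private Composite Risk Minimization in Every Norm with Nearly Linear Gradient Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private minimization of an empirical risk plus a convex regularizer under a linear equality constraint. For $n$ smooth losses in $d$-dimensional Euclidean space, Xu et al. proved that gradient-perturbed ADMM has utility $O(\sqrt{d\log(1/\delta)}/(n\epsilon))$, with a gradient complexity that is quadratic in $n$. We remove smoothness, allow an arbitrary norm, and use only $O(n\log^4 n)$ subgradients. If the losses are $G$-Lipschitz and the domain carries a $1$-strongly convex function of range $\Theta$, our $(\epsilon,\delta)$-differentially private algorithm returns a feasible point with expected excess empirical risk $O(G\sqrt{\Theta d\log(1/\delta)}/(n\epsilon))$. This matches the general-norm guarantee of the regularized exponential mechanism, with no logarithmic loss and no $1/\sqrt n$ term. With other parameters, the same algorithm satisfies pure $\epsilon$-differential privacy and is within $O(\log^2 n)$ of the minimax risk on the ball of every norm. The main tools are a tree mechanism whose noise is tilted by the optimizer's own potential, and an entropy analysis of the resulting iterates.

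## I. Introduction

A model trained on personal records can disclose those records. Differential privacy (DP) [2] limits this disclosure, at a cost in both accuracy and computation. The cost in accuracy is well understood for many convex problems. Much less is known about how often a private algorithm must access its data, particularly outside Euclidean geometry.

Given samples $l_1,\dots,l_n$, regularized empirical risk minimization (ERM) minimizes the average of convex losses $f_i(x)=f(x,l_i)$ plus a penalty. Structured penalties such as $\|Ax\|_1$ are commonly handled by the alternating direction method of multipliers (ADMM). Xu et al. [1] added Gaussian noise to a linearized ADMM and called the result DP-ADMM. Put

$$\mu=\frac{\epsilon}{\sqrt{\epsilon+2\log(1/\delta)}}.\tag{1}$$

In this notation, their main theorem [1, Theorem 2] gives utility $O(\sqrt d/(n\mu))$ with $O(n^2\mu/\sqrt d)$ gradient evaluations.

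That theorem has three limitations. It needs smooth losses, which excludes the support vector machine. Its gradient complexity is quadratic in $n$. Its hidden constants are Euclidean, and for sparse models with bounded features they can contain another factor $\sqrt d$. A linear change of variables cannot remove this factor, because the Banach–Mazur distance from $\ell_1^d$ to Euclidean space is $\sqrt d$.

We address all three limitations with one algorithm, differentially private tilted dual averaging (DP-TDA). The contributions are as follows.

- In every norm, DP-TDA has excess empirical risk $O(G\sqrt{\Theta d}/(n\mu))$ and uses $O(n\log^4 n)$ subgradients. No smoothness and no relation between $n$ and $d$ are required. The result covers $\ell_p$ norms, Schatten norms and the graph-guided norm $\|Ax\|_1$.
- In every norm, DP-TDA also achieves pure $\epsilon$-DP with excess risk $O(GDd\log^2 n/(n\epsilon))$ and the same gradient complexity. Here $D$ is the diameter of the domain.
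- We introduce a nonlinear tree mechanism and an acceptance rule for stochastic subgradients. Together they nearly conserve a free energy, which replaces the smoothness and variance estimates of the usual analyses.

Section II states the problem and reviews earlier results. Section III collects the tools we use. Section IV presents the algorithm and its guarantees, Section V applies them, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Problem Setting

As in [1], let $f=\frac1n\sum_{i=1}^n f_i$ and consider

$$\min_{x\in\mathbb R^{d},\,y\in\mathbb R^{d_2}}\{f(x)+g(y)\ :\ Ax+By=c\},\tag{2}$$

where $g$ is convex and $g,A,B,c$ are public. Let $(x_*,y_*)$ be a solution. The utility criterion of [1] is

$$R(x,y)=f(x)-f(x_*)-\langle f'(x_*),x-x_*\rangle+g(y)-g(y_*)-\langle g'(y_*),y-y_*\rangle,$$

where $f'(x_*)=-A^Tv_*$ and $g'(y_*)=-B^Tv_*$ for an optimal multiplier $v_*$. At a feasible pair the linear terms cancel, so

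$$R(x,y)=f(x)+g(y)-f(x_*)-g(y_*).\tag{3}$$

Our outputs are feasible, and we bound the right side of (3) directly. *Gradient complexity* is the number of evaluations of a subgradient of a single $f_i$.

### B. Related Work

The query counts quoted here are for fixed privacy parameters.

*Euclidean geometry.* The optimal excess empirical risk has order $GD\sqrt{d\log(1/\delta)}/(n\epsilon)$ in the usual parameter range, and $GDd/(n\epsilon)$ under pure DP [3], [4]. Nearly linear algorithms are known for sufficiently smooth losses [5]. For non-smooth losses, Kulkarni, Lee and Liu [6] use $O(n^{3/2}/d^{1/8}+n^2/d)$ subgradients. Carmon et al. [7] obtain a nearly linear count when $n\gtrsim d^2$, for an error that contains the statistical term $1/\sqrt n$ and extra logarithms.

*Other norms.* Private mirror descent was studied in [8], [9], [12]. For non-smooth ERM, the method of Asi et al. [8] uses roughly $n^2/\sqrt d$ subgradients. The closest result to ours is that of Gopi et al. [10], who proved the utility bound $O(G\sqrt{\Theta d\log(1/\delta)}/(n\epsilon))$ in any norm by sampling from a regularized exponential mechanism. The recent sampler of Gu, Shi and Tian [11] uses function values, and its query count is not nearly linear in $n$. Those authors also note that existing first-order methods in these geometries lose logarithmic factors or more in utility.

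The utility in Theorem 2(a) is therefore that of [10]. What is new is attaining it with nearly linearly many queries. Under pure DP, polynomial-time Euclidean algorithms are known [3], [13]. We know of no published nearly linear bound for non-smooth losses in general norms, under either form of privacy.

*Techniques.* We use several existing ideas:

- dual averaging with averaged query points [14], [15], and random step lengths that make a linearization exact in expectation [16];
- one affine lower model per sample [17];
- tree aggregation [18], [19] and its use in optimization [20];
- noise with a smooth non-Euclidean potential [9], and Gaussian noise shaped by an enclosing ellipsoid [21];
- balancing subsampled forces by velocity-dependent jump rates [22], [23];
- bounding entropy production with a reversed kernel [24].

## III. Preliminaries

**Notations.** The symbol $\|\cdot\|$ denotes an arbitrary norm, and $\|\cdot\|_*$ is its dual. A convex function $\Phi$ of a dual vector is *$\varkappa$-smooth* if $\|\nabla\Phi(p)-\nabla\Phi(p')\|\le\varkappa\|p-p'\|_*$. The conjugate of a closed $(1/\varkappa)$-strongly convex function is $\varkappa$-smooth. Logarithms are natural, and $H$ denotes differential entropy.

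### A. Differential Privacy

Two datasets are neighbors if one results from the other by replacing a sample.

**Definition 1** ([2]). A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all events $O$. The case $\delta=0$ is called $\epsilon$-DP.

### B. Rényi Differential Privacy

**Definition 2** ([25]). For $\alpha>1$ let $D_\alpha(\pi\|\pi')=\frac1{\alpha-1}\log\int\pi^\alpha\pi'^{\,1-\alpha}$. A mechanism is $(\alpha,\rho)$-RDP if its output laws on any two neighbors have divergence $D_\alpha$ at most $\rho$.

### C. John's Ellipsoid

The next lemma is John's theorem for the smallest ellipsoid containing the dual unit ball.

**Lemma 1** (see [27]). For every norm on $\mathbb R^d$ there is a positive definite matrix $\Sigma=\sum_kc_ke_ke_k^T$, given by a finite sum with $c_k>0$, $\sum_kc_k=d$ and $\|e_k\|_*=1$, such that $p^T\Sigma^{-1}p\le\|p\|_*^2$ for all $p$. In particular, $\|x\|^2\le x^T\Sigma x\le d\|x\|^2$.

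## IV. Differentially Private Tilted Dual Averaging

### A. The Algorithm

**Assumption 1.** A public compact convex set $\mathcal X$ of diameter $D$ contains $x_*$. Each $f_i$ is convex on $\mathcal X$. Its oracle is a Borel choice of subgradient that depends only on $l_i$ and satisfies $\|\nabla f_i(x)\|_*\le G$.

**Assumption 2.** The function $\bar g(x)=\inf\{g(y):Ax+By=c\}$ is proper and lower semicontinuous, and the infimum is attained when it is finite.

**Assumption 3** (needed only when $\delta>0$). A public continuous function $\omega_0:\mathcal X\to[0,\Theta]$ is $1$-strongly convex with respect to $\|\cdot\|$.

Assumption 2 holds if $g$ is closed and $B$ has full column rank, for example $B=-I$. No rank condition is placed on $A$.

**Normalization.** Since $f$ varies by at most $GD$ on $\mathcal X$, the public set $\{x\in\mathcal X:\bar g(x)\le\min_{\mathcal X}\bar g+GD\}$ contains $x_*$. If it is a single point, we return that point. Otherwise we work in its affine hull, which can only decrease $d$. We move one of its points to the origin, divide lengths by $D$, and multiply the objective by $n/(GD)$. Up to an additive constant, Problem (2) becomes

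$$\min_{x\in K}V(x),\qquad V=h+\psi,\qquad h=\sum_{i=1}^nh_i.\tag{4}$$

Here $K\ni0$ is a convex body of diameter at most $1$, $\|\nabla h_i\|_*\le1$, and $\psi:K\to[0,n]$ is public, closed and convex.

We also have a function $\omega:K\to[0,1]$ that is $(1/\beta)$-strongly convex.

- For $\delta>0$, rescale $\omega_0$, which gives $\beta=\Theta/D^2$. Strong convexity at the midpoint of a diameter shows that $\beta\ge1/8$.
- For $\delta=0$, take $\omega(x)=x^T\Sigma x/d$ and $\beta=d$.

Define the norm $|p|=\max_{z,z'\in K}\langle p,z-z'\rangle$. It satisfies $\pm\langle p,z\rangle\le|p|\le\|p\|_*$ for $z\in K$.

**Parameters.** Let $L$ be the smallest power of two with $L\ge C_0\log(2n)$, where $C_0$ is a sufficiently large absolute constant. Put

$$T=2^{L-1},\qquad\Delta=1/T,\qquad\nu=L^3,\qquad\kappa_t=1+t\Delta.$$

The algorithm runs in stages. Each stage has a noise level $\lambda\ge\sqrt{\beta d}$, so that $\lambda>1/3$. It uses

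$$\sigma=\frac{\lambda}{\sqrt{\beta d}}\ge1,\qquad\tau=\frac{\lambda}{dL},$$

and the public convex functions

$$\Phi_t(p)=\max_{z\in K}\{\langle p,z\rangle-\kappa_t\psi(z)-\lambda\omega(z)\},$$

$$U(\xi)=2\Omega(\xi)+2\Omega(-\xi),\qquad\Omega(\xi)=\max_{z\in K}\{\langle\xi,z\rangle-\tfrac\lambda L\omega(z)\}.$$

The function $\Phi_t$ is $(\beta/\lambda)$-smooth, and its gradient is the maximizer in $K$. The noise potential $U$ has gradient in $2(K-K)$, so it is $2$-Lipschitz for $\|\cdot\|_*$. Moreover,

$$2|\xi|-4\lambda/L\le U(\xi)\le2|\xi|,\qquad U/\tau\ \text{ is }\ (4L^2/\sigma^2)\text{-smooth}.\tag{5}$$

We also use the smooth clipping function

$$\phi(u)=u-\varrho(u),\qquad\varrho(u)=\log\frac{1+e^{u-18L}}{1+e^{-u-18L}}.$$

It is odd and increasing, and $|\phi|\le18L\le\nu/5$.

**Schedule.** For $t=1,\dots,T$, independently draw an exponential weight $s_t$ of mean $1/\nu$ and an index $i_t\in\{0,\dots,n\}$. Each index $i\ge1$ has probability $\frac32\nu\Delta$, and index $0$ means that no query is made. Divide the steps into $\nu$ consecutive *cells* of length $T/\nu$, and let

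$$Y_{ik}=\nu\sum_{t\in\text{cell }k,\ i_t=i}s_t.$$

The schedule is *regular* if at most $2n\nu$ indices are nonzero and

$$\sum_kY_{ik}\le2\nu,\qquad\sum_kY_{ik}^2\le12\nu\qquad\text{for all }i\ge1.\tag{6}$$

Regularity does not depend on the data.

---

**Algorithm 1:** Stage$(x,q_1,\dots,q_n,\lambda)$

1. Draw a schedule. If it is not regular, return the input.
2. Set $b=\sum_iq_i$ and $q_i^+=q_i$. Set $x_0=(1-\frac1n)x+\frac1nX$ with $X$ uniform on $K$. Draw $\xi_{\rm in},\xi_0,\dots,\xi_{L-1}$ independently and uniformly from $\{|\xi|\le\lambda/L\}$. Set $\theta=-b+\xi_{\rm in}$. Below, $p$ always means the current value of $\theta+\sum_{k=0}^{L-1}\xi_k$.
3. For $t=1,\dots,T$:
   - **(a)** If $t$ begins a cell, add a centered Gaussian vector to $\theta$. Its covariance is $\sigma^2\Sigma$ for $t=1$ and $\sigma^2\Sigma/\nu$ otherwise.
   - **(b)** Let $j\le L-1$ be the largest integer such that $2^j$ divides $t-1$. Redraw $(\xi_0,\dots,\xi_j)$ from the density proportional to $\exp\{-[\Phi_{t-1}(p)+\sum_{k\le j}U(\xi_k)]/\tau\}$.
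   - **(c)** Set $z_t=\nabla\Phi_t(p)$ and $x_t=z_t+w_t(x_{t-1}-z_t)$, where $w_t\in(0,1)$ has density $mw^{m-1}$ with $m=T+t-1$.
   - **(d)** If $i=i_t\ne0$, compute $a=\nabla h_i(x_t)-q_i$. *Accept* with probability $\frac23[1+\phi(\langle a,z_t-x_t\rangle/\tau)/\nu]$. On acceptance, set $\theta\leftarrow\theta-s_ta$ and $q_i^+\leftarrow q_i^++s_ta/2$.
   - **(e)** Set $\theta\leftarrow\theta-\Delta b$.
4. Return $(x_T,q_1^+,\dots,q_n^+)$.

**Algorithm 2:** DP-TDA$(\lambda_*)$

1. Set $x=0$, $q_i=\nabla h_i(0)$ and $S=\lceil4\log(3n)\rceil$.
2. For $k=1,\dots,S$, replace $(x,q)$ by Stage$(x,q,1.1^{S-k}\lambda_*)$.
3. Undo the normalization to obtain $\hat x$. Return $\hat x$ and a point $\hat y$ attaining $\bar g(\hat x)$.

---

By (6), $q_i^+$ is a convex combination of $q_i$ and subgradients of $h_i$. Hence $\|q_i\|_*\le1$ and $\|a\|_*\le2$ throughout.

Step (b) is a tree mechanism in which $\xi_k$ is kept for $2^k$ steps. Later subgradients are correlated with noise that is still in use. The tilt by $\Phi_{t-1}$ makes (b) a Gibbs update, so entropy controls the total effect of this correlation. The acceptance rule in (d) cancels the error caused by sampling subgradients. The Gaussian noise in (a) hides the slow part of each sample's influence. This allows a low temperature $\tau$ and avoids logarithmic losses in utility when $\delta>0$.

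### B. Privacy and Utility Guarantee Analysis

**Theorem 1** (Privacy guarantee). Let $0<\epsilon\le1$.

(a) For $0<\delta<1$, DP-TDA with $\beta=\Theta/D^2$ and $\lambda_*=110\sqrt{\beta d}/\mu$ is $(\alpha,\alpha\mu^2/2)$-RDP for all $\alpha>1$. It is therefore $(\epsilon,\delta)$-DP.

(b) DP-TDA with $\beta=d$ and $\lambda_*=440\,dL^2/\epsilon$ is $\epsilon$-DP.

Appendix A contains the proof.

**Theorem 2** (Utility guarantee). In both cases of Theorem 1, DP-TDA evaluates at most $Cn\log^4(2n)$ subgradients, and its output satisfies $A\hat x+B\hat y=c$. In the two cases, respectively,

$$\text{(a)}\quad\mathbb E\,R(\hat x,\hat y)\le C\,\frac{G\sqrt{\Theta d\,(\epsilon+\log(1/\delta))}}{n\epsilon},$$

$$\text{(b)}\quad\mathbb E\,R(\hat x,\hat y)\le C\,\frac{GDd\log^2(2n)}{n\epsilon}.$$

The constant $C$ is absolute. In particular, it does not depend on the norm or on $g,A,B,c$.

Appendix B contains the proof. We add four remarks.

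*Comparison with DP-ADMM.* Let $\mathcal X$ be a Euclidean ball around the initial point that contains $x_*$, and let $\omega_0$ be half the squared distance to its center. Part (a) recovers the utility of [1] without smoothness. It replaces $O(n\mu/\sqrt d)$ passes over the data by $O(\log^4n)$ passes.

*Larger budgets.* In part (a), the condition $\epsilon\le1$ serves only to ensure $\mu\le1$. If $\mu>1$, repeat each sample $k=\lceil\mu\rceil$ times and use the parameter $\mu/k$. An RDP bound $(\alpha,\alpha\rho)$ valid for all $\alpha$ becomes $(\alpha,k^2\alpha\rho)$ for groups of size $k$ [26]. Thus the privacy and utility bounds persist, and $kn$ replaces $n$ in the gradient complexity.

*Optimality.* Part (a) is optimal up to a constant in $\ell_2$ in the usual parameter range [3], [4]. It is optimal up to logarithms in $\ell_p$ for fixed $1\le p<2$ [8], [9].

Part (b) is within $O(\log^2n)$ of optimal on the ball of every norm, by the standard packing argument. For $d\ge4$, choose $2^d$ points $v$ of the unit ball at mutual distances greater than $1/2$. Give $m=\min\{n,\lfloor d/(4\epsilon)\rfloor\}$ samples the loss $\|x-v\|$, and give the rest loss zero. Expected error below $m/(8n)$ puts probability at least $1/2$ within distance $1/4$ of $v$. If this held for every $v$, group privacy relative to the all-zero losses would give $2^de^{-d/4}/2\le1$, which is false.

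Finally, error below a small multiple of $GD/\sqrt n$ requires $\Omega(n)$ queries even without privacy [30].

*Other costs.* Theorem 2 bounds gradient complexity and does not give nearly linear running time. DP-TDA has polynomially many steps, most of which make no query. Each step solves a convex subproblem and samples from an explicit log-concave density. We assume that these operations, which do not call the loss oracles, are exact.

## V. Applications

### A. Graph-Guided Fused Lasso

The model problem of [1] has logistic losses and the penalty $\lambda_1\|Ax\|_1$, where $A=[W;I]$ has $d_3\ge3$ rows. Assume that $W$ is public and that all features lie in $[-1,1]$. Choose the norm $\|x\|=\|Ax\|_1$. It dominates $\|x\|_1$, so we may take $G=1$.

Let $\mathcal X=\{\|Ax\|_1\le r\}$ contain $x_*$. Comparison with $x=0$ shows that $r=1/\lambda_1$ always works. Put $p=1+1/\log d_3$ and

$$\omega_0(x)=\frac{e^2}{2(p-1)}\|Ax\|_p^2.$$

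The function $\|y\|_p^2/(2(p-1))$ is $1$-strongly convex for $\|\cdot\|_p$ [29], and $\|y\|_1\le e\|y\|_p$. Assumption 3 therefore holds with $\Theta=\frac12e^2r^2\log d_3$. Theorem 2 gives

$$\mathbb E\,R(\hat x,\hat y)=O\!\left(\frac{r\sqrt{d\log d_3}}{n\mu}\right)$$

with $O(n\log^4n)$ subgradients. The same holds for the hinge loss.

In Euclidean terms the Lipschitz constant can be $\sqrt d$ and the radius can have order $r$. The Euclidean guarantee is then of order $rd/(n\mu)$, which is larger by a factor $\sqrt{d/\log d_3}$.

### B. Other Norms

The standard strongly convex functions on norm balls [29] give the following bounds, all with gradient complexity $O(n\log^4n)$. For matrices, $d$ is the number of entries.

| Norm | Privacy | Order of the excess risk divided by $GD$ |
|---|---|---|
| $\ell_p$ or Schatten-$p$, $1<p\le2$ | $(\epsilon,\delta)$ | $\sqrt{d/(p-1)}/(n\mu)$ |
| $\ell_1$ or nuclear | $(\epsilon,\delta)$ | $\sqrt{d\log(2d)}/(n\mu)$ |
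| $\ell_p$, $2\le p\le\infty$ | $(\epsilon,\delta)$ | $d^{1-1/p}/(n\mu)$ |
| any norm | $\epsilon$ | $d\log^2(2n)/(n\epsilon)$ |

## VI. Conclusions and Further Work

We showed that nearly linearly many subgradients suffice to match the general-norm utility of the regularized exponential mechanism for non-smooth, linearly constrained ERM. The same method is nearly optimal under pure DP in every norm. We leave open whether the factor $\log^2n$ in the pure bound can be removed at this query cost, and whether the whole computation can be made nearly linear in general norms. The constants have not been optimized, and we make no claim about practical performance.

## Appendix A: Proof of Theorem 1

We begin with standard facts, and then analyze one tilted draw and one stage.

**Lemma 2** ([2], [25]). Pure DP parameters add under adaptive composition, as do RDP parameters of a common order. Post-processing preserves both guarantees. Gaussians with covariance $s^2\Sigma$ and means differing by $v$ have $D_\alpha=\alpha v^T\Sigma^{-1}v/(2s^2)$. An $(\alpha,\rho)$-RDP mechanism is $(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.

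**Lemma 3** (Tilted noise). Let $F$ be convex and $\varkappa$-smooth, and let $\Lambda$ be a log-concave function of $P=(P_0,\dots,P_j)$. Suppose that

$$\pi_v(P)=e^{-F(P_j-v)}\Lambda(P)/N(v)$$

is a probability density for every $v$. Then $D_\alpha(\pi_v\|\pi_{v'})\le\alpha\varkappa\|v-v'\|_*^2/2$. If $F$ is also $\gamma$-Lipschitz, then $\pi_v\le e^{2\gamma\|v-v'\|_*}\pi_{v'}$.

*Proof.* Put $v''=v+(\alpha-1)(v-v')$, so that $v=\frac1\alpha v''+\frac{\alpha-1}\alpha v'$. Smoothness gives

$$\alpha F(P_j-v)-(\alpha-1)F(P_j-v')\ge F(P_j-v'')-\tfrac\varkappa2\alpha(\alpha-1)\|v-v'\|_*^2.$$

Hence

$$\int\pi_v^\alpha\pi_{v'}^{1-\alpha}\le e^{\varkappa\alpha(\alpha-1)\|v-v'\|_*^2/2}\,\frac{N(v'')N(v')^{\alpha-1}}{N(v)^\alpha}.$$

Marginals of log-concave functions are log-concave [28]. Thus $N$ is log-concave, and the fraction is at most $1$. For the second claim, the numerator and the normalizer of $\pi_v$ each change by a factor of at most $e^{\gamma\|v-v'\|_*}$. ∎

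**Lemma 4.** Suppose that the input $x$ is public and that each $q_i$ depends only on $l_i$ and public information. Then one stage has a transcript that is $(40dL^2/\lambda)$-DP. It also has a transcript that is $(\alpha,1000\alpha/\sigma^2)$-RDP for all $\alpha>1$. Either transcript determines the output point and, together with $l_i$, determines $q_i^+$.

*Proof.* Treat as public the schedule, $X$, the initial noise vectors, the $w_t$, and the uniform variables used for acceptance. They are independent of the data, so we condition on them. An irregular schedule reveals nothing, so assume regularity.

Put $P_k=\theta+\sum_{k'\ge k}\xi_{k'}$. Thus $P_0=p$ and $P_L=\theta$. After each execution of (b), release $(P_0,\dots,P_j)$. These releases determine all $z_t$ and $x_t$. Given the releases, the acceptance decisions and updates of sample $i$ depend only on $l_i$. This proves the last assertion.

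Fix neighbors that differ in sample $i$, and fix the preceding releases. The initial value of $\theta$ differs by at most $2$ in dual norm. The increment of $\theta$ in parts (d) and (e) of step $t$ differs by at most

$$\gamma_t=2\Delta+4s_t\mathbf 1\{i_t=i\}.$$

The sum of $\gamma_t$ over cell $k$ is $\bar\gamma_k=(2+4Y_{ik})/\nu$. By (6),

$$\sum_k\bar\gamma_k\le10,\qquad\sum_k\bar\gamma_k^2\le392/\nu.\tag{7}$$

The release in step $t$ has the form of Lemma 3 with $F=U/\tau$, $v=P_{j+1}$ and

$$\Lambda(P)=\exp\Big\{-\Big[\Phi_{t-1}(P_0)+\sum_{k<j}U(P_k-P_{k+1})\Big]\Big/\tau\Big\}.$$

For $t=1$ we have $v=\theta$. For $t>1$, the vector $P_{j+1}$ was released in step $t'=t-2^j$. Since then it has changed only by Gaussian noise and by the increments of the steps in $I_t=\{t',\dots,t-1\}$. Given the Gaussian noise, its sensitivity is thus at most $\gamma(I_t)=\sum_{k\in I_t}\gamma_k$. For each of the $L-1$ possible values of $j$, the intervals $I_t$ are disjoint.

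*Pure DP.* Condition also on the Gaussian vectors. The function $U/\tau$ is $(2/\tau)$-Lipschitz. By Lemmas 2 and 3 and (7), the total privacy parameter is at most

$$\frac4\tau\,[\,2+10(L-1)\,]\le\frac{40dL^2}{\lambda}.$$

*RDP.* Now do not condition on the Gaussian vectors. Instead, also release $\theta$ just after each of them is added. The first such release has sensitivity $2$, and the one following cell $k$ has sensitivity $\bar\gamma_k$. By Lemmas 1 and 2 and (7), their total cost is at most $\alpha(4+392)/(2\sigma^2)$.

If $t>1$ begins a cell, then so does $t'$. The current $P_{j+1}$ is then its released value at $t'$ plus the difference of two released values of $\theta$. The draw in (b) is therefore post-processing, as it is for $t=1$.

For every other $t$, the steps $t',\dots,t$ lie in one cell, and no Gaussian vector is added between the two draws. For each $j$, these steps satisfy $\sum_t\gamma(I_t)^2\le\sum_k\bar\gamma_k^2$. By Lemma 3 and (5), they cost at most

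$$L\cdot\frac\alpha2\cdot\frac{4L^2}{\sigma^2}\cdot\frac{392}{\nu}=\frac{784\alpha}{\sigma^2}.$$

The total is at most $982\alpha/\sigma^2$. ∎

**Proof of Theorem 1.** In both cases $\lambda_*\ge\sqrt{\beta d}$. The hypothesis of Lemma 4 holds initially, and the lemma shows that each stage preserves it. We may therefore compose the stages.

In case (a), the RDP parameter is at most

$$\frac{1000\alpha\mu^2}{110^2}\sum_{k\ge0}1.21^{-k}\le\frac{\alpha\mu^2}2.$$

Take $\alpha=1+2\log(1/\delta)/\epsilon$. Then $\alpha\mu^2=\epsilon$ by (1), and Lemma 2 gives $(\epsilon,\delta)$-DP.

In case (b), the parameter is at most $(40dL^2/\lambda_*)\sum_{k\ge0}1.1^{-k}=\epsilon$. In both cases $(\hat x,\hat y)$ is a function of the transcript. ∎

## Appendix B: Proof of Theorem 2

We first prove three elementary estimates.

**Lemma 5.** If $\Phi$ is $\varkappa$-smooth and $\zeta\sim\mathcal N(0,s^2\Sigma)$, then $\mathbb E\,\Phi(p+\zeta)\le\Phi(p)+\varkappa s^2d/2$.

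*Proof.* Write $\zeta=\sum_ks\sqrt{c_k}\,\eta_ke_k$ with independent standard normal variables $\eta_k$. Add the terms one at a time. By smoothness, the $k$th term raises the expectation by at most $\varkappa s^2c_k/2$. ∎

**Lemma 6.** If $s$ is exponential with mean $1/\nu$, then for every real $u$,

$$\varrho(u)-\Big(1+\frac{\phi(u)}\nu\Big)\,\mathbb E\,\varrho(u-4Ls)\le e^{-L}.$$

*Proof.* We have

$$\varrho'(u)=\frac1{1+e^{18L-u}}+\frac1{1+e^{18L+u}}.$$

Thus $0<\varrho'<1$ and $|\varrho''|\le\varrho'$. Integration by parts gives

$$\mathbb E\,\varrho(u-4Ls)=\varrho(u)-\frac{4L}\nu\,\mathbb E\,\varrho'(u-4Ls)\ge\varrho(u)-\frac{4L}{\nu}\cdot\frac{\varrho'(u)}{1-4L/\nu}.$$

Since $(1+18L/\nu)/(1-4L/\nu)\le2$, the left side of the claim is at most

$$\frac{8L\varrho'(u)-\phi(u)\varrho(u)}{\nu}.$$

This expression is even, so let $u\ge0$. If $u\le17L$, then $\varrho'(u)\le2e^{-L}$ and $\phi(u)\varrho(u)\ge0$, which suffices. If $u\ge17L$, then $\phi(u)\ge\phi(17L)\ge16L$ and $\varrho(u)\ge\varrho'(u)\int_0^ue^{-v}dv\ge\varrho'(u)/2$. The expression is then nonpositive. ∎

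**Lemma 7.** We have $\mathbb EY_{ik}^2\le6$. The schedule is irregular with probability at most $(18n)^{-2}$.

*Proof.* For fixed $i$, the $Y_{ik}$ are independent. They have mean $3/2$ and variance at most $3$, and $\mathbb Ee^{vY_{ik}}\le\exp\frac{3v}{2(1-v)}$ for $0<v<1$.

Taking $v=1/8$ shows that the first condition in (6) fails with probability at most $e^{-\nu/28}$. Taking $v=1/2$ gives $\Pr[\max_kY_{ik}>L]\le\nu e^{3/2-L/2}$.

The variables $\min(Y_{ik},L)^2/L^2$ lie in $[0,1]$, and their means sum to at most $6L$. By Chernoff's bound, their sum exceeds $12L$ with probability at most $e^{-2L}$. The same bound shows that more than $2n\nu$ indices are nonzero with probability at most $e^{-n\nu/18}$. A union bound proves the claim for large $C_0$. ∎

**The gap.** For the analysis, attach to $q_i$ an affine function $\ell_i$ of slope $q_i$ that is a convex combination of tangents of $h_i$ at points of $K$. Initially it is the tangent at $0$. Put

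$$\ell=\sum_i\ell_i,\qquad r_i=h_i-\ell_i,\qquad r=\sum_ir_i,\qquad\Gamma=V(x)-\min_K(\ell+\psi),$$

where $x$ is the input point of the stage. Let $V_*=\min_KV$. Convexity and the normalization give, on $K$,

$$0\le r_i\le2,\qquad V(x)-V_*\le\Gamma\le3n,\qquad r\le V-V_*+\Gamma.\tag{8}$$

Fix the input of a stage. Until the last paragraph of Lemma 9, we analyze the loop as if it were run on every schedule, regular or not. Then $(i_t,s_t)$ is fresh randomness in step $t$.

Let $\hat h_t$ be the tangent of $h_{i_t}$ at $x_t$ given by the oracle, and define the affine function

$$M_t=\kappa_t\ell+\sum_{k\le t,\ k\text{ accepted}}s_k(\hat h_k-\ell_{i_k}).$$

After step $t$ we have

$$\theta=-\nabla M_t+\xi_{\rm in}+\zeta_t,\tag{9}$$

where $\zeta_t$ is the sum of the Gaussian vectors added so far.

Let $Z_t=(x_t,\theta,\xi_0,\dots,\xi_{L-1})$ be the state after step $t$. Define the energy and the free energy by

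$$\mathcal E_t=\kappa_tV(x_t)-M_t(0)+\Phi_t(p)+\sum_kU(\xi_k),\qquad\mathcal F_t=\mathbb E\,\mathcal E_t-\tau H(Z_t).$$

By (5), the densities in (b) are uniformly bounded by a multiple of $\exp(-\sum_{k\le j}|\xi_k|/\tau)$. All states therefore have finite moments, and their entropies are bounded above. The initial state has a density and finite entropy. The next proof shows that these two properties persist.

**Lemma 8** (Free energy). For $0\le t\le T$,

$$\mathcal F_t\le\mathcal F_0+2\lambda+\frac\Delta5\sum_{k=1}^t\mathbb E\,r(x_k).$$

*Proof.* We bound the change of the free energy in each part of step $t$.

*Part (a).* Adding independent noise does not decrease entropy. By Lemma 5, all executions of (a) together raise the expected energy by at most $\frac\beta{2\lambda}\cdot2\sigma^2d=\lambda$.

*Part (b).* Condition on the coordinates of the state that are not redrawn. By Gibbs' inequality, the density used in (b) minimizes expected energy minus $\tau$ times entropy. The free energy does not increase.

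*Part (c).* Here we also change $\kappa_{t-1}$ to $\kappa_t$ and $\Phi_{t-1}$ to $\Phi_t$. Note that $m=\kappa_{t-1}/\Delta$. Since $z_t$ is the maximizer defining $\Phi_t(p)$,

$$\Phi_t(p)-\Phi_{t-1}(p)\le-\Delta\psi(z_t).$$

Since $\mathbb Ew_t=\kappa_{t-1}/\kappa_t$, convexity gives

$$\kappa_t\mathbb E_w\psi(x_t)-\kappa_{t-1}\psi(x_{t-1})\le\Delta\psi(z_t).$$

These two bounds cancel.

The function $\chi(w)=h(z_t+w(x_{t-1}-z_t))$ is convex and Lipschitz. Wherever it is differentiable, any subgradient of $h$ gives its derivative. Integrating $(w^m\chi)'$ over $[0,1]$ yields

$$h(x_{t-1})=\mathbb E_w\big[h(x_t)-\tfrac1m\langle\nabla h(x_t),z_t-x_t\rangle\big],$$

where $\nabla h=\sum_i\nabla h_i$. Put $a_i=\nabla h_i(x_t)-q_i$ and $u_i=\langle a_i,z_t-x_t\rangle/\tau$. The last identity becomes

$$\mathbb E_w[\kappa_th(x_t)]-\kappa_{t-1}h(x_{t-1})=\Delta\,\mathbb E_w\Big[\ell(z_t)+\sum_i\big(r_i(x_t)+\tau u_i\big)\Big].$$

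Given $w_t$ and the other coordinates, the update of $x$ is a dilation by $w_t$. Conditioning reduces entropy, so the entropy changes by at least $d\,\mathbb E\log w_t=-d/m\ge-d\Delta$. Part (c) thus contributes at most

$$\Delta\,\mathbb E\Big[\ell(z_t)+\sum_i\big(r_i(x_t)+\tau u_i\big)\Big]+\tau d\Delta.\tag{10}$$

*Part (d).* Let $Z$ and $Z'$ be the states before and after this part, with corresponding vectors $p$ and $p'$. Put

$$u_i(v)=\langle a_i,\nabla\Phi_t(p-va_i)-x_t\rangle/\tau,\qquad\phi_i=\phi(u_i),$$

so that $u_i(0)=u_i$. The outcome $o$ is either an accepted pair $(i,s)$ or no change, written $\emptyset$. Its conditional law is

$$Q(i,s\mid Z)=\Delta(\nu+\phi_i)\,\nu e^{-\nu s},\qquad Q(\emptyset\mid Z)=1-n\nu\Delta-\vartheta,\qquad\vartheta=\Delta\sum_i\phi_i.$$

Define a reversed kernel using $\tilde u_i(v)=\langle a_i,\nabla\Phi_t(p'+va_i)-x_t\rangle/\tau$, which is a function of $Z'$:

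$$\tilde Q(i,s\mid Z')=\Delta\nu\,[\nu+\phi(\tilde u_i(s))]\exp\Big\{-\int_0^s[\nu+\phi(\tilde u_i(v))]\,dv\Big\},$$

$$\tilde Q(\emptyset\mid Z')=1-n\nu\Delta\ge\tfrac12.$$

For each $i$, the first expression integrates to $\Delta\nu$. Hence $\tilde Q$ is a probability kernel.

For a fixed outcome, $Z\mapsto Z'$ translates $\theta$ by a function of $x_t$. It is therefore a bijection that preserves Lebesgue measure, and $Z'$ has a density. If $\pi$ and $\pi'$ are the densities of $Z$ and $Z'$, then

$$\mathbb E\,\frac{\pi'(Z')\,\tilde Q(o\mid Z')}{\pi(Z)\,Q(o\mid Z)}\le1.$$

Jensen's inequality gives $H(Z')-H(Z)\ge\mathbb E\log(\tilde Q/Q)$.

For the outcome $(i,s)$ we have $\tilde u_i(v)=u_i(s-v)$, so

$$\log(\tilde Q/Q)=-\int_0^s\phi(u_i(v))\,dv.$$

For the outcome $\emptyset$, the inequality $\log y\ge1-1/y$ gives $Q\log(\tilde Q/Q)\ge\vartheta-2\vartheta^2$.

On the outcome $(i,s)$, the value $M(0)$ increases by $s(r_i(x_t)-\langle a_i,x_t\rangle)$. The energy therefore changes by exactly

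$$-s\,r_i(x_t)-\tau\int_0^su_i(v)\,dv.$$

Now use $u-\phi(u)=\varrho(u)$, and the identity $\mathbb E_s\int_0^sF(v)\,dv=\mathbb E_sF(s)/\nu$ for exponential $s$. Part (d) contributes at most

$$-\Delta\,\mathbb E\sum_i\Big[\Big(1+\frac{\phi_i}\nu\Big)\Big(r_i(x_t)+\tau\,\mathbb E_s\varrho(u_i(s))\Big)+\tau\phi_i\Big]+2\tau(18Ln\Delta)^2.\tag{11}$$

*Part (e).* Here $M$ increases by $\Delta\ell$. We have $\|b\|_*\le n$ and $\mathbb E\|p'-p\|_*\le3n\Delta$. By smoothness of $\Phi_t$, the expected energy changes by at most

$$-\Delta\,\mathbb E\,\ell(z_t)+4\beta n^2\Delta^2/\lambda.\tag{12}$$

The entropy is unchanged.

*Summation.* Add (10), (11) and (12). The terms $\ell(z_t)$ cancel. For sample $i$ there remains $\Delta$ times the expectation of

$$-\frac{\phi_i}\nu\,r_i(x_t)+\tau\Big[\varrho(u_i)-\Big(1+\frac{\phi_i}\nu\Big)\mathbb E_s\varrho(u_i(s))\Big].$$

Smoothness gives $u_i(s)\ge u_i-4\beta s/(\lambda\tau)\ge u_i-4Ls$. Since $\varrho$ is increasing, Lemma 6 bounds the displayed quantity by $r_i(x_t)/5+\tau e^{-L}$.

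Using $\beta\le\lambda^2$ and $\tau d=\lambda/L$, all terms other than $\frac\Delta5\mathbb E\,r(x_t)$ total at most

$$\lambda\Delta\,\big(1/L+ne^{-L}+648Ln^2\Delta+4n^2\Delta\big)\le\lambda\Delta$$

for large $C_0$. Sum over the steps and include the contribution of (a). ∎

**Lemma 9** (One stage). The output of a stage has lower models of the required form, and its gap satisfies $\mathbb E\,\Gamma^+\le\frac34\Gamma+16\lambda$.

*Proof.* Define

$$\mathcal G_t=\kappa_tV(x_t)-\min_K(M_t+\kappa_t\psi).$$

We convert Lemma 8 into a bound on $\mathbb E\,\mathcal G_t$.

*Energy.* Convexity gives $V(x_0)\le V(x)+2$. The initial noise vectors contribute at most $2\lambda$ to $\Phi_0$ and at most $2\lambda$ to $\sum_kU(\xi_k)$. Since $\lambda>1/3$,

$$\mathcal E_0\le\Gamma+10\lambda.\tag{13}$$

Apply Lemma 5 to $p\mapsto\max_{z\in K}\{\langle p,z\rangle-\lambda\omega(z)\}$. This gives $\mathbb E\max_{z\in K}\langle\zeta_t,z\rangle\le2\lambda$, and hence $\mathbb E|\zeta_t|\le4\lambda$. By (9),

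$$\Phi_t(p)-M_t(0)\ge-\min_K(M_t+\kappa_t\psi)-\lambda-|\xi_{\rm in}|-|\zeta_t|-\sum_k|\xi_k|.$$

Together with (5), this yields

$$\mathbb E\,\mathcal E_t\ge\mathbb E\,\mathcal G_t+\sum_k\mathbb E|\xi_k|-10\lambda.\tag{14}$$

*Entropy.* Let $\mathcal B_\rho=\{|\xi|\le\rho\}$. The function $e^{-d|\xi|/\rho}$ has integral $d!\,d^{-d}\operatorname{vol}\mathcal B_\rho\le\operatorname{vol}\mathcal B_\rho$. Gibbs' inequality then gives, for a random vector $\xi$,

$$H(\xi)\le d\,\mathbb E|\xi|/\rho+\log\operatorname{vol}\mathcal B_\rho.$$

Use $\rho=\lambda/L=d\tau$ for each $\xi_k$. For $\theta$, equation (9) gives $\mathbb E|\theta|\le5n+5\lambda\le20n\lambda$, and we use $\rho=20n\lambda$. Also $H(x_t)\le\log\operatorname{vol}K$, whereas

$$H(Z_0)=\log\operatorname{vol}K-d\log n+(L+1)\log\operatorname{vol}\mathcal B_{\lambda/L}.$$

By subadditivity of entropy, the volumes cancel and

$$\tau[H(Z_t)-H(Z_0)]\le\sum_k\mathbb E|\xi_k|+\tau d\,[1+\log(20n^2L)]\le\sum_k\mathbb E|\xi_k|+\lambda.\tag{15}$$

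Lemma 8, inequalities (13)–(15) and (8) now give

$$\mathbb E\,\mathcal G_t\le\Gamma+23\lambda+\frac\Delta5\sum_{k=1}^t\big(\mathbb EV(x_k)-V_*+\Gamma\big).\tag{16}$$

*Closing the recursion.* Let $x^\circ$ minimize $V$, and let $\bar s_i(t)=\sum_{k\le t,\,i_k=i}s_k$. Tangents lie below $h_i$ and $r_i\ge0$. Evaluating the minimum in $\mathcal G_t$ at $x^\circ$ therefore gives

$$\mathcal G_t\ge\kappa_t\big(V(x_t)-V_*\big)+\sum_i\big(\kappa_t-\bar s_i(t)\big)r_i(x^\circ).\tag{17}$$

Since $\mathbb E\bar s_i(t)=\frac32t\Delta\le\kappa_t$, we have $\mathbb EV(x_t)-V_*\le\mathbb E\,\mathcal G_t$. Put $\bar{\mathcal G}=\max_t\mathbb E\,\mathcal G_t$. Then (16) implies $\bar{\mathcal G}\le\Gamma+23\lambda+(\bar{\mathcal G}+\Gamma)/5$, so

$$\bar{\mathcal G}\le\tfrac32\Gamma+30\lambda.$$

*The actual stage.* On a regular schedule, set

$$\ell_i^+=\ell_i+\tfrac12\sum_{t\text{ accepted},\ i_t=i}s_t(\hat h_t-\ell_i).$$

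This function has slope $q_i^+$, and by (6) it is a convex combination of tangents. Moreover $\sum_i\ell_i^+=M_T/2$, so $\Gamma^+=\mathcal G_T/2$. On an irregular schedule, $\Gamma^+=\Gamma\le3n$, while (17) and (8) give $\mathcal G_T\ge-2\sum_i\bar s_i(T)$. Therefore

$$\mathbb E\,\Gamma^+\le\tfrac12\mathbb E\,\mathcal G_T+\mathbb E\Big[\Big(3n+\sum_i\bar s_i(T)\Big)\mathbf 1_{\rm irregular}\Big].$$

Each $\bar s_i(T)$ is the average of the $Y_{ik}$, so its second moment is at most $6$. By Cauchy–Schwarz and Lemma 7, the last term is at most $6n/(18n)\le\lambda$. ∎

**Proof of Theorem 2.** Apply Lemma 9 conditionally on the input of each stage. The initial gap is at most $3n$, so the final point satisfies

$$\mathbb EV(x)-V_*\le3n\big(\tfrac34\big)^S+16\lambda_*\sum_{k\ge0}\big(\tfrac34\cdot1.1\big)^k\le1+92\lambda_*\le95\lambda_*.$$

The pair $(\hat x,\hat y)$ is feasible by construction. Undoing the normalization and using (3), we obtain

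$$\mathbb E\,R(\hat x,\hat y)\le95\,GD\lambda_*/n.$$

The two values of $\lambda_*$ in Theorem 1 give (a) and (b). Initialization uses $n$ subgradients, and each stage uses at most $2n\nu$. The total is at most $n+2nL^3S=O(n\log^4(2n))$. ∎
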